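# A Short Proof of the Existence of Bounded Lagrange Multipliers for Semilinear Parabolic Bottleneck Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Bergounioux and Tröltzsch on the distributed and boundary control of semilinear parabolic equations. The constraints have the form $0\le u\le c+\beta y$, with or without an additional upper bound on the control. If $c+\beta\bar y$ is uniformly positive at a local solution, then the mixed constraints admit bounded and measurable Lagrange multipliers. The proof inserts one explicit variation of the control into the Fritz John inequality. The resulting estimate gives normality, regularity and a pointwise bound for the multipliers at once. It uses neither linear programming duality, nor a decomposition of finitely additive measures, nor bootstrapping.

**Keywords:** semilinear parabolic equation, mixed control-state constraint, bottleneck problem, Lagrange multiplier

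**AMS subject classification.** 49K20, 90C48, 90C46

## 1 Setting of the problem

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^n$ with boundary $\Gamma$, and put $Q=\Omega\times\,]0,T[$, $\Sigma=\Gamma\times\,]0,T[$. A *state* for the controls $u\in L^\infty(Q)$, $v\in L^\infty(\Sigma)$ is a weak solution $y\in W(0,T)\cap\mathcal C(\overline Q)$ of

$$\left\{\begin{aligned} y_t+Ay+d(x,t,y)&=u &&\text{in } Q,\\ \partial_{\nu_A}y+b(x,t,y)&=v &&\text{on }\Sigma,\\ y(0)&=y_o &&\text{in }\Omega.\end{aligned}\right.\tag{1.1}$$

Here $W(0,T)=\{y\in L^2(0,T;H^1(\Omega))\mid y_t\in L^2(0,T;H^1(\Omega)')\}$, and $\partial_{\nu_A}$ is the conormal derivative. Let $q>n/2+1$ and $s>n+1$. Our hypotheses are implied by those of Bergounioux and Tröltzsch [3].

**(A1)** $\Gamma$ is of class $\mathcal C^2$, and $Ay=-\sum_{i,j}\partial_{x_i}(a_{ij}(x)\partial_{x_j}y)$. The coefficients $a_{ij}=a_{ji}$ have Hölder continuous first derivatives on $\overline\Omega$, and $A$ is uniformly elliptic with constant $m>0$.

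**(A2)** $d$ and $b$ are Carathéodory functions of class $\mathcal C^1$ in $y$. For $y$ in any bounded interval, $d_y$ and $b_y$ are bounded and uniformly continuous in $y$, both uniformly for almost all $(x,t)$. Moreover, $d(\cdot,0)\in L^q(Q)$, $b(\cdot,0)\in L^s(\Sigma)$ and $y_o\in\mathcal C(\overline\Omega)$.

To treat both controls together, we regard a pair of functions on $Q$ and $\Sigma$ as one function on the disjoint union $Q\cup\Sigma$. This set carries the finite measure given by $dx\,dt$ on $Q$ and $d\sigma\,dt$ on $\Sigma$. We write $L^r$ for its Lebesgue spaces and $\langle\cdot,\cdot\rangle$ for the integral of a product. An element of $W(0,T)$ is extended to $\Sigma$ by its trace. Products and inequalities are understood pointwise almost everywhere. With

$$w=(u,v),\qquad f(y)=(d(\cdot,y),\,b(\cdot,y)),$$
$$Py=(y_t+Ay,\ \partial_{\nu_A}y),\qquad P^*p=(-p_t+Ap,\ \partial_{\nu_A}p),$$

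equation (1.1) becomes $Py+f(y)=w$, $y(0)=y_o$. The control problems are

$$(\mathcal P_i)\qquad\begin{cases}\min\ J(y,w)\\ (y,w)\text{ satisfies (1.1)}\\ w\in U_i,\quad w\le c+\beta y,\end{cases}\qquad i=1,2,$$

where

$$U_1=\{w\in L^\infty\mid 0\le w\},\qquad U_2=\{w\in L^\infty\mid 0\le w\le w_b\}.$$

The functions $c=(c_Q,c_\Sigma)$, $\beta=(\beta_Q,\beta_\Sigma)$ and $w_b=(u_b,v_b)$ are given in $L^\infty$. The objective is

$$J(y,w)=\frac{\alpha_Q}2\|y-z_Q\|_Q^2+\frac{\alpha_\Omega}2\|y(T)-z_\Omega\|_\Omega^2+\frac{\alpha_\Sigma}2\|y-z_\Sigma\|_\Sigma^2+\frac{\alpha_u}2\|u\|_Q^2+\frac{\alpha_v}2\|v\|_\Sigma^2,$$

with $L^2$-norms, nonnegative weights, $z_Q\in L^q(Q)\cap L^2(Q)$, $z_\Sigma\in L^s(\Sigma)$ and $z_\Omega\in L^\infty(\Omega)$.

From now on, $(\mathcal P)$ is either of the two problems and $U$ is its set of controls. We fix a **local solution** $(\bar y,\bar w)$, that is, a feasible pair which minimizes $J$ among the feasible pairs of some neighbourhood in $\mathcal C(\overline Q)\times L^\infty$. As in [3], we require:

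**(A3)** The capacity $\gamma:=c+\beta\bar y$ satisfies $\gamma\ge\delta$ for some constant $\delta>0$.

We abbreviate

$$a=f_y(\bar y),\quad \alpha=(\alpha_u,\alpha_v),\quad e=\big(\alpha_Q(\bar y-z_Q),\ \alpha_\Sigma(\bar y-z_\Sigma)\big),\quad e_T=\alpha_\Omega(\bar y(T)-z_\Omega).$$

A function $\mu=(\mu_1,\mu_2)\in L^\infty$ is a **bounded Lagrange multiplier** if, together with some $p\in W(0,T)$, it satisfies the **adjoint equation**

$$P^*p+ap=e-\beta\mu,\qquad p(T)=e_T,\tag{1.2}$$

the **variational inequality**

$$\langle\alpha\bar w+p+\mu,\ w-\bar w\rangle\ge0\qquad\forall w\in U,\tag{1.3}$$

and the **sign and complementarity conditions**

$$\mu\ge0,\qquad \mu\,(\bar w-c-\beta\bar y)=0.\tag{1.4}$$

Written separately on $Q$ and $\Sigma$, this is the optimality system of [3]. The main result of that paper is that such a multiplier exists under (A1)–(A3) and sign conditions on $c$ and $\beta$.

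Two methods are in use for results of this kind. In [3], a Slater point is constructed, the problem is linearized by the theorem of Zowe and Kurcyusz [15], and a Green's function turns it into a continuous linear program. The multipliers then come from the existence theory for the dual program in [2]. Duality is also the method of [11, 13].

The second method starts from multipliers in $(L^\infty)^*$; see Arada and Raymond [1]. In the form given by Rösch and Tröltzsch [12], and used in [6, 8], it has three stages. A constraint qualification gives normal multipliers. The Yosida–Hewitt decomposition [14] and a study of almost active sets show that they are integrable. Their regularity is then improved through the adjoint equation. These papers also cover nonlinear or two-sided mixed constraints, which we do not consider.

We replace those three stages by one inequality. Separation of two convex sets gives a number $\lambda\ge0$ and a positive functional $\ell$ on $L^\infty$, not both zero. Now suppose that the capacity is lowered by a small multiple of a function $\phi\ge0$. An admissible response is to keep using the same *fraction* $\bar w/\gamma$ of the available capacity. The first-order cost of this response is $\langle\hat\mu,\phi\rangle$, with an explicit bounded function $\hat\mu$. This will give

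$$0\le\ell(\phi)\le\lambda\,\langle\hat\mu,\phi\rangle\qquad\forall\phi\ge0.$$

Hence $\lambda>0$, and $\ell/\lambda$ is a function between $0$ and $\hat\mu$.

Several ingredients are known. The separation step is the classical proof of the Fritz John rule; see [7] or [8, Proposition 2.1]. Identifying a multiplier through its continuity for the $L^1$-norm is a device from the control of ordinary differential equations; see Bonnans and Hermant [4]. Absorbing the mixed constraint into a coefficient of the equation occurs in [3, Section 3] and in [8, 9]. What we add is the variation of Lemma 4.1 and the inequality that it yields.

Section 2 collects standard facts on the state-equation. The proof itself consists of Lemma 3.1, Lemma 4.1 and Theorem 4.1. Apart from textbook analysis, it quotes only the solvability of linear parabolic equations in bounded functions. The statements of [3] on the dual program follow in Corollary 4.1.

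## 2 Auxiliary results for the state-equation

### 2.1 Linear equations

Put $L^{q,s}=(L^q(Q)\cap L^2(Q))\times L^s(\Sigma)$. The following result is classical; see [10, Section 3] and also [5].

**Proposition 2.1** *Assume (A1), and let $k\in L^\infty$. For $h\in L^{q,s}$ and $z_o\in L^\infty(\Omega)$, the equation*

$$Pz+kz=h,\qquad z(0)=z_o\tag{2.1}$$

*has a unique weak solution $z\in W(0,T)$. It satisfies $\|z\|_{L^\infty}\le C(\|h\|_{L^{q,s}}+\|z_o\|_{L^\infty(\Omega)})$, with $C$ independent of $h$ and $z_o$. If $z_o=0$, then $z\in\mathcal C(\overline Q)$.*

By reversing time, we see that the equation $P^*p+kp=\xi$, $p(T)=\xi_T$ has a unique solution $p\in W(0,T)$ for $\xi\in L^{q,s}$, $\xi_T\in L^\infty(\Omega)$, and that $p$ is bounded. If $z$ solves (2.1) with $z_o=0$, integration by parts in $W(0,T)$ gives

$$\langle p,h\rangle=\langle\xi,z\rangle+\int_\Omega\xi_T\,z(T)\,dx.\tag{2.2}$$

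**Lemma 2.1 (Weak maximum principle)** *If $h\ge0$ and $z_o=0$ in (2.1), then $z\ge0$.*

*Proof* - Testing the equation with $\zeta=\min(z,0)$ gives, for almost all $t$,

$$\frac12\frac d{dt}\|\zeta\|_\Omega^2+m\|\nabla\zeta\|_\Omega^2\le\|k\|_{L^\infty}\big(\|\zeta\|_\Omega^2+\|\zeta\|_\Gamma^2\big)\le m\|\nabla\zeta\|_\Omega^2+C\|\zeta\|_\Omega^2.$$

The second step uses the trace inequality $\|\zeta\|_\Gamma^2\le\varepsilon\|\nabla\zeta\|_\Omega^2+C_\varepsilon\|\zeta\|_\Omega^2$. Since $\zeta(0)=0$, Gronwall's lemma yields $\zeta=0$. ∎

### 2.2 First-order expansion

For $h\in L^\infty$, let $Sh$ be the solution of $Pz+az=h$, $z(0)=0$. Since $a\in L^\infty$, this defines a bounded linear operator $S:L^\infty\to\mathcal C(\overline Q)$. We set

$$j(h)=\langle e,Sh\rangle+\int_\Omega e_T\,(Sh)(T)\,dx+\langle\alpha\bar w,h\rangle.\tag{2.3}$$

For $\mu\in L^\infty$, let $p_\mu$ denote the solution of (1.2). It is bounded, and (2.2) shows that

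$$\langle\alpha\bar w+p_\mu,h\rangle=j(h)-\langle\mu,\beta Sh\rangle\qquad\forall h\in L^\infty.\tag{2.4}$$

**Lemma 2.2** *Assume (A1)–(A2), and let $h\in L^\infty$. For small $\tau>0$, the control $\bar w+\tau h$ has a state $y_\tau$ such that*

$$y_\tau=\bar y+\tau Sh+o(\tau)\ \text{ in }\mathcal C(\overline Q),\qquad J(y_\tau,\bar w+\tau h)=J(\bar y,\bar w)+\tau j(h)+o(\tau).$$

*Proof* - By (A2), $R(z)=f(\bar y+z)-f(\bar y)-az$ defines a $\mathcal C^1$ mapping from $\mathcal C(\overline Q)$ to $L^\infty$, with $R(0)=0$ and $R'(0)=0$. By the inverse function theorem in $\mathcal C(\overline Q)$, the equation $z+SR(z)=\tau Sh$ has a solution $z_\tau=\tau Sh+o(\tau)$ for small $\tau$. The identity $z_\tau=S(\tau h-R(z_\tau))$ says that $y_\tau=\bar y+z_\tau$ is a state for $\bar w+\tau h$. Expanding the squares in $J$ gives the second formula. ∎

## 3 Linearization of $(\mathcal P)$ and separation

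The linearization of $w-c-\beta y$ at $(\bar y,\bar w)$ is the affine mapping

$$g:L^\infty\to L^\infty,\qquad g(w)=w-\gamma-\beta S(w-\bar w).$$

By feasibility, $g(\bar w)=\bar w-\gamma\le0$.

**Lemma 3.1 (Fritz John inequality)** *Assume (A1)–(A2). There are a number $\lambda\ge0$ and a positive linear functional $\ell$ on $L^\infty$, not both zero, such that*

$$\lambda\,j(w-\bar w)+\ell(g(w))\ge0\qquad\forall w\in U.\tag{3.1}$$

*Proof* - In $\mathbb R\times L^\infty$, consider the convex set $E$ and the open convex cone $N$ given by

$$E=\{(j(w-\bar w),\,g(w))\mid w\in U\},\qquad N=\{(r,\phi)\mid r<0,\ \operatorname{ess\,sup}\phi<0\}.$$

Suppose that some $w\in U$ produces a point of $E\cap N$. For small $\tau>0$, the control $w_\tau=\bar w+\tau(w-\bar w)$ lies in $U$. Its state $y_\tau$ from Lemma 2.2 satisfies

$$w_\tau-c-\beta y_\tau=(1-\tau)\,g(\bar w)+\tau g(w)+o(\tau)\le0,$$

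because the remainder is uniform. The same lemma gives $J(y_\tau,w_\tau)<J(\bar y,\bar w)$, which contradicts local optimality.

Thus $E\cap N=\emptyset$. By the Hahn–Banach theorem, some nonzero continuous linear functional $(\lambda,\ell)$ is nonpositive on the cone $N$ and nonnegative on $E$. The first property gives $\lambda\ge0$ and $\ell\ge0$. The second is (3.1). ∎

## 4 Existence of bounded Lagrange multipliers

### 4.1 A pointwise bound

By (A3), the fraction of the capacity used by the optimal control,

$$\theta=\bar w/\gamma,$$

is well defined, and $0\le\theta\le1$. Put $\beta^+=\max(\beta,0)$. We define $\hat p$ by the linear equation

$$P^*\hat p+(a-\theta\beta^+)\,\hat p=e+\theta\beta^+\alpha\bar w,\qquad\hat p(T)=e_T,\tag{4.1}$$

and we set

$$\hat\mu=-\theta\,(\hat p+\alpha\bar w).\tag{4.2}$$

Proposition 2.1 shows that $\hat\mu\in L^\infty$.

**Lemma 4.1** *Assume (A1)–(A3). For every $\phi\in L^\infty$ with $\phi\ge0$, there are $\varepsilon>0$ and $w\in U$ such that*

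$$g(w)\le-\varepsilon\phi\qquad\text{and}\qquad j(w-\bar w)=\varepsilon\,\langle\hat\mu,\phi\rangle.$$

*Proof* - Let $z$ solve

$$Pz+(a-\theta\beta^+)\,z=\theta\phi,\qquad z(0)=0,\tag{4.3}$$

and put $h=\phi+\beta^+z$. By Proposition 2.1 and Lemma 2.1, $z$ and $h$ are bounded and nonnegative. Equation (4.3) means that $z=S(\theta h)$. Choose $\varepsilon>0$ with $\varepsilon h\le\delta$, so that $\gamma-\varepsilon h\ge0$, and define

$$w=\theta\,(\gamma-\varepsilon h)=\bar w-\varepsilon\theta h.$$

Then $0\le w\le\bar w$, hence $w\in U$. Since $\theta\le1$, we also have $w\le\gamma-\varepsilon h$. Therefore

$$g(w)=w-\gamma+\varepsilon\beta z\le-\varepsilon h+\varepsilon\beta^+z=-\varepsilon\phi.$$

Finally, we use (2.3) and then apply (2.2) to the equations (4.1) and (4.3):

$$\begin{aligned} j(\theta h)&=\langle e+\theta\beta^+\alpha\bar w,\,z\rangle+\int_\Omega e_T\,z(T)\,dx+\langle\alpha\bar w,\theta\phi\rangle\\ &=\langle\hat p+\alpha\bar w,\,\theta\phi\rangle=-\langle\hat\mu,\phi\rangle.\end{aligned}$$

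Multiplication by $-\varepsilon$ gives the second assertion. ∎

**Theorem 4.1** *Let $(\bar y,\bar w)$ be a local solution of $(\mathcal P_1)$ or $(\mathcal P_2)$, and assume (A1)–(A3). Then there are $\mu=(\mu_1,\mu_2)\in L^\infty(Q)\times L^\infty(\Sigma)$ and $p\in W(0,T)\cap L^\infty(Q)$ that satisfy (1.2)–(1.4) and*

$$0\le\mu\le\hat\mu.$$

*Proof* - Insert the control of Lemma 4.1 in (3.1) and divide by $\varepsilon$. Since $\ell$ is positive, we obtain

$$0\le\ell(\phi)\le\lambda\,\langle\hat\mu,\phi\rangle\qquad\forall\phi\in L^\infty,\ \phi\ge0.\tag{4.4}$$

If $\lambda=0$, then $\ell=0$ as well, which is excluded. We may therefore normalize $\lambda=1$. For every $\phi\in L^\infty$, it follows that

$$|\ell(\phi)|\le\ell(|\phi|)\le\|\hat\mu\|_{L^\infty}\|\phi\|_{L^1}.$$

As $(L^1)^*=L^\infty$, we have $\ell=\langle\mu,\cdot\rangle$ for some $\mu\in L^\infty$, and (4.4) gives $0\le\mu\le\hat\mu$.

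For $w=\bar w$, inequality (3.1) reads $\langle\mu,\bar w-\gamma\rangle\ge0$. The integrand is nonpositive, so it vanishes, which proves (1.4). Take $p=p_\mu$, so that (1.2) holds. By (2.4), (1.4) and (3.1),

$$\langle\alpha\bar w+p+\mu,\ w-\bar w\rangle=j(w-\bar w)+\langle\mu,g(w)\rangle\ge0\qquad\forall w\in U.$$

This is (1.3). ∎

**Remark 4.1** *No sign condition on $c$ or $\beta$ was used. Of the set $U$ we used only that it is convex and contains every $w$ with $0\le w\le\bar w$. In particular, $w_b$ may vanish on a set of positive measure, in which case $U_2$ has no interior point. The two upper bounds may also be active on the same set.*

**Remark 4.2** *For $(\mathcal P_1)$ with $\beta\ge0$, the bound is attained: $\hat\mu$ is the only bounded Lagrange multiplier. Indeed, for any such multiplier, (1.3) with $U=U_1$ gives $\theta(\alpha\bar w+p+\mu)=0$, and (1.4) gives $\theta\mu=\mu$. Hence $\mu=-\theta(p+\alpha\bar w)$. This turns (1.2) into (4.1), so that $p=\hat p$ and $\mu=\hat\mu$.*

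### 4.2 The dual problem

In [3], the result is stated as two theorems on the dual of the linearized problem: this dual has a bounded solution, and each bounded solution provides Lagrange multipliers. Both follow from Theorem 4.1. With $\bar c=\gamma-\beta S\bar w$, the dual problem reads in our notation

$$(\mathcal D^\ell)\qquad\begin{cases}\min\ D(\mu,\nu)=\langle\bar c,\mu\rangle+\langle w_b,\nu\rangle\\ \mu\ge0,\quad\nu\ge0,\quad\rho:=\alpha\bar w+p_\mu+\mu+\nu\ge0.\end{cases}$$

For $(\mathcal P_1)$, all terms containing $\nu$ are omitted. In the notation of [3], $\nu=(\mu_3,\mu_4)$, $\bar y-S\bar w=y_c$ and $-(\alpha\bar w+p_\mu)=(a_1+\varphi,\,a_2+\varphi)$.

By (2.4), the affine mapping $\mu\mapsto p_\mu$ is continuous for the $L^1$-norm. It therefore extends to $\mu\in L^1$, and (2.4) remains valid. Thus $(\mathcal D^\ell)$ can be posed in $L^r\times L^r$ for any $1\le r\le\infty$.

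**Corollary 4.1** *Under the assumptions of Theorem 4.1, and for every such $r$, problem $(\mathcal D^\ell)$ has an optimal solution in $L^\infty\times L^\infty$. If $(\mu,\nu)$ is any bounded optimal solution, then $\mu$ is a Lagrange multiplier for $(\mathcal P)$.*

*Proof* - For a feasible pair $(\mu,\nu)$, formula (2.4) with $h=\bar w$ gives

$$D(\mu,\nu)+j(\bar w)=\langle\mu,\gamma-\bar w\rangle+\langle\nu,w_b-\bar w\rangle+\langle\rho,\bar w\rangle.\tag{4.5}$$

The three terms on the right are nonnegative.

Take $\mu$ from Theorem 4.1 and put $\kappa=\alpha\bar w+p_\mu+\mu$. By (1.3), $\bar w=0$ where $\kappa>0$, and $\bar w=w_b$ where $\kappa<0$. For $(\mathcal P_1)$, the latter set is null. With $\nu=\max(-\kappa,0)$ we have $\rho=\max(\kappa,0)$, and all three terms in (4.5) vanish. This bounded pair is therefore optimal.

Consequently, the three terms vanish for every bounded optimal pair. The first one gives (1.4). The other two give

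$$\langle\alpha\bar w+p_\mu+\mu,\ w-\bar w\rangle=\langle\rho,w\rangle+\langle\nu,w_b-w\rangle\ge0\qquad\forall w\in U,$$

which is (1.3). ∎

## References

[1] **N. Arada and J.P. Raymond**, *Optimal control problems with mixed control-state constraints*, SIAM J. Control Optim., 39, 1391–1407, 2000.

[2] **M. Bergounioux and F. Tröltzsch**, *Optimal control of linear bottleneck problems*, ESAIM: COCV, 3, 235–250, 1998.

[3] **M. Bergounioux and F. Tröltzsch**, *Optimal control of semilinear parabolic equations with state-constraints of bottleneck type*, ESAIM: COCV, 4, 595–608, 1999. (Hypotheses, notation and numbering are quoted from the preprint version.)

[4] **J.F. Bonnans and A. Hermant**, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26, 561–598, 2009.

[5] **E. Casas**, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim., 35, 1297–1327, 1997.

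[6] **E. Casas and F. Tröltzsch**, *Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers*, ESAIM: COCV, 27, article 2, 2021.

[7] **A.Ya. Dubovitskii and A.A. Milyutin**, *Extremum problems in the presence of restrictions*, USSR Comput. Math. Math. Phys., 5(3), 1–80, 1965.

[8] **H. Khanh and B.T. Kien**, *Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems*, arXiv:2309.01368, 2023.

[9] **C. Meyer and F. Tröltzsch**, *On an elliptic optimal control problem with pointwise mixed control-state constraints*, in Recent Advances in Optimization, Lecture Notes in Econom. and Math. Systems 563, Springer, 187–204, 2006.

[10] **J.P. Raymond and H. Zidani**, *Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations*, Appl. Math. Optim., 39, 143–177, 1999.

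[11] **A. Rösch and F. Tröltzsch**, *Existence of regular Lagrange multipliers for a nonlinear elliptic optimal control problem with pointwise control-state constraints*, SIAM J. Control Optim., 45, 548–564, 2006.

[12] **A. Rösch and F. Tröltzsch**, *On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints*, SIAM J. Control Optim., 46, 1098–1115, 2007.

[13] **F. Tröltzsch**, *Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints*, SIAM J. Optim., 15, 616–634, 2005.

[14] **K. Yosida and E. Hewitt**, *Finitely additive measures*, Trans. Amer. Math. Soc., 72, 46–66, 1952.

[15] **J. Zowe and S. Kurcyusz**, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5, 49–62, 1979.
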